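\documentclass[11pt]{llncs}
\usepackage{amsfonts,amsmath,bm,fullpage}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator\SUM{SUM}
\DeclareMathOperator\erf{erf}
\newcommand{\Ex}{\mathbb{E}}

\title{Reinforcement and Sabotage of Ranked Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A principal who supports some entries of a ranked list can pay to raise their scores, a problem studied by Ban and Tennenholtz. We ask what she should do if she can also pay to lower the scores of the other entries. Both costs are linear, and her objective is average rank.

When spending is charged at fixed prices, some optimal campaign moves the two sides to common \emph{meeting scores}. We find an optimal campaign in $O(nm)$ time for $n$ supported and $m$ other entries. This problem reduces to $(\max,+)$-convolution for every fixed rational price ratio, and at equal prices it is at least as hard as testing superadditivity. Under one joint budget the problem is polynomial, and under two separate budgets it is NP-hard. For two distributions with positive densities on a common interval, whose pooled density is continuous there and strictly unimodal, one meeting score is optimal for every joint budget. Unless the budget suffices to win every comparison, a secant of the pooled c.d.f.\ locates it. Finally, a joint budget gains at most twice what the better tool gains alone, and for distributions the square root of the gain is subadditive in the two tools. Both bounds are tight.
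\end{abstract}

\section{Introduction}

Imagine that you run five hotels, whose net recommendation counts on a travel site are $10,20,30,40$ and $50$. Your five competitors have the same five scores, and the site breaks ties in your favour. Of the $25$ comparisons between one of your hotels and one of theirs, you lose $10$. You can afford to change scores by $60$ points in total. If you only raise your own scores, each reversed comparison costs at least $10$ points, so you reverse at most $6$. The same holds if you only lower your competitors' scores. But if you raise your two lowest hotels to $30$, and lower their two highest to $30$, you spend exactly $60$ points and reverse all $10$.

Ban and Tennenholtz \cite{BT} studied the first of these tools, \emph{reinforcement}. In their model the competing entries, called the \emph{complement}, do not move. Each supported entry then climbs a fixed cumulative distribution function (c.d.f.), and their method is built on its chords and tangents. The second tool, \emph{sabotage}, changes that c.d.f. The objective becomes bilinear in two unknown distributions, and, as the hotels show, the tools strengthen each other. How should they be combined, and how much is the combination worth? The answer also tells the operator of a ranking exactly how far a given amount of score manipulation can move a group of entries.

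We first treat the problem in which spending is charged at fixed prices, which is the analogue of fixing the chord gradient in \cite{BT}. A cheapest optimal campaign consists of \emph{meetings}. In each, a range of supported scores is raised, and a range of complement scores is lowered, to one common score. Unlike the segments of \cite{BT}, the ranges of different meetings may have to overlap, but no score lies in three of them (Theorem~\ref{structure}). This gives an $O(nm)$ algorithm for $n$ supported and $m$ complement entries (Theorem~\ref{correct}). For a fixed rational price ratio we speed it up to the time of a $(\max,+)$-convolution, up to logarithmic factors. The linear time of the one-sided problem would, if matched, give an $\tilde O(N^{3/2})$ algorithm for such convolutions of length $N$ (Theorem~\ref{time}). With hard budgets, the problem is polynomial if money can be moved between the tools, and NP-hard if it cannot (Theorem~\ref{budgets}).

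The value of combining the tools has a sharp bound. Let $V(p,q)$ be the best gain from $p$ units of reinforcement and $q$ units of sabotage. When the two sides are modelled as distributions, which may be arbitrary,
\[
\sqrt{V(p,q)}\le\sqrt{V(p,0)}+\sqrt{V(0,q)} .
\]
For distributions and finite lists alike, a joint budget gains at most twice as much as the better single tool (Theorem~\ref{value}).

For continuous distributions the solution is governed by a \emph{pooled} c.d.f., a weighted sum of the c.d.f.'s of both sides. If the pooled density is above the price of reinforcement on $k$ intervals and below it almost everywhere else, then $k$ meetings suffice at that price (Theorem~\ref{modes}). When both densities are positive on a common interval and the pooled density is continuous and strictly unimodal there, this leads to an explicit solution for every joint budget. The tangent of \cite{BT} is replaced by a secant that cuts the pooled c.d.f.\ three times (Theorem~\ref{secant}).

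\subsection{Related Literature}

The closest work is \cite{BT}, from which we take the model, the tie-breaking rule and the use of a threshold gradient. The best response of one side to the other, with which our analysis starts, is their chord construction. We know of no earlier solution of the problem in which both sides are moved.

Sabotage is a classical subject in the theory of contests \cite{Lazear,Konrad}, where the concern is equilibrium effort. Mayzlin, Dover and Chevalier \cite{MDC} give evidence of both promotional and hostile fake reviews of hotels. Zagoury et al.\ \cite{ZKHH} study the complexity of demoting rivals in voters' preference lists in order to decide an election.

Our objective is the Mann--Whitney statistic, also known as the area under the ROC curve (AUC), and our costs are Wasserstein distances. Ma and Lejeune \cite{ML} obtain tractable robust versions of the AUC by using a hinge surrogate and perturbing the distribution of \emph{pairs}. Dai et al.\ \cite{DRAUC} develop robust AUC training, and bound the quadratic cost of reversing all comparisons between two point masses. We work only with scores on the line, but keep the exact statistic and move each entry once for all its comparisons.

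Several of our tools are standard. Pooling at a weighted median is familiar from $\ell_1$ isotonic regression \cite{RWD}, where the final order is given; here it must be chosen. Passing from budgets to prices follows Everett \cite{Everett}. The divide-and-conquer evaluation of a one-dimensional recurrence is of the kind used in \cite{KPS}, and we use the matrix search of \cite{SMAWK} and the reductions of Cygan et al.\ \cite{CMWW}.

Section~\ref{problem} states the problem. Section~\ref{method} presents the method and an example, Section~\ref{analysis} contains the theorems and proofs, and Section~\ref{discussion} concludes.

\section{The Problem}\label{problem}

Scores are real numbers, and ties are decided for the principal. A \emph{campaign} raises supported scores and lowers complement scores.\footnote{If all scores are non-negative, nothing is gained by lowering a score below $0$. So a floor at $0$ does not change any optimal value.} We consider two versions.

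\begin{itemize}
\item \textbf{Exact version:} The supported scores are $a_1\le\dots\le a_n$, the complement scores are $c_1\le\dots\le c_m$, and $N:=n+m$. A campaign chooses $A_r\ge a_r$ and $C_s\le c_s$. Its gain, reinforcement and sabotage are
\[
g:=|\{(r,s):a_r<c_s,\ A_r\ge C_s\}|,\qquad p:=\sum_r(A_r-a_r),\qquad q:=\sum_s(c_s-C_s).
\]
The average rank of the supported entries improves by exactly $g/n$.

\item \textbf{Statistical version:} Both sides are large populations, described by random scores $\bm a$ and $\bm c$. (In \cite{BT} only the complement is treated this way.) A campaign is a pair of independent random vectors $(\bm a,\bm A)$ and $(\bm c,\bm C)$ with $\bm A\ge\bm a$ and $\bm C\le\bm c$. Now
\[
g:=\Pr[\bm A\ge\bm C]-\Pr[\bm a\ge\bm c],\qquad p:=\Ex[\bm A-\bm a],\qquad q:=\Ex[\bm c-\bm C].
\]
Statements about entries are understood up to sets of probability $0$.
\end{itemize}

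A unit of sabotage costs $\kappa>0$ times as much as a unit of reinforcement, so the \emph{cost} of a campaign is $p+\kappa q$.

\begin{problem}[Joint Budget]\label{joint}
Given $B>0$, maximize $g$ subject to $p+\kappa q\le B$.
\end{problem}

\begin{problem}[Prices]\label{priced}
Given $\alpha>0$, and with $\beta:=\kappa\alpha$, maximize the \emph{profit} $g-\alpha p-\beta q$.
\end{problem}

A solution of Problem~\ref{priced} also solves Problem~\ref{joint} for the budget that it spends. We call it \emph{frugal} if its cost is least among all solutions of Problem~\ref{priced}. For separate budgets, $V(p,q)$ denotes the supremum of the gain with reinforcement at most $p$ and sabotage at most $q$.

Negating all scores and exchanging the two sides, together with their prices, gives an equivalent instance. We call this \emph{reflection}.

\section{Method}\label{method}

\subsection{Synopsis}

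For $u\le t\le v$, the \emph{meeting} $(u,t,v)$ raises the supported scores between $u$ and $t$ to $t$, and lowers the complement scores between $t$ and $v$ to $t$. It reverses every lost comparison within its range from $u$ to $v$.

In the exact version, the best $t$ for a given range is a weighted quantile of the merged list of scores. It remains to choose the ranges, which Algorithm~\ref{block} does by dynamic programming. Algorithm~\ref{fast} reaches the same optimum using convolutions.

In the statistical version, define the \emph{pooled c.d.f.}
\[
H(x):=F_{\bm c}(x)+F_{\bm a}(x)/\kappa .
\]
In the unimodal case, we draw a line of gradient $\alpha$ that cuts the graph of $H$ at three points $u<t<v$. We slide it until the mass to be raised is $\kappa$ times the mass to be lowered:
\begin{align}
H(u)-\alpha u&=H(t)-\alpha t=H(v)-\alpha v,\label{line}\\
F_{\bm a}(t)-F_{\bm a}(u)&=\kappa\,[F_{\bm c}(v)-F_{\bm c}(t)].\label{balance}
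\end{align}
The optimal campaign is the meeting $(u,t,v)$.

\subsection{A Numerical Example}

Let the supported scores be $10,10,10,34$, the complement scores $36,60,60,60$, and $\alpha=\beta=1/10$. Table~\ref{table} lists the profit of the cheapest meeting that puts all but the $i$ lowest supported entries at or above the $j$ lowest complement entries.

\begin{table}
\centering
\caption{Profits of single meetings, counting only the comparisons they are asked to reverse}\label{table}
\begin{tabular}{c|rrrr}
 & \ $j=1$ & \ $j=2$ & \ $j=3$ & \ $j=4$\\\hline
$i=0$ & $1.4$ & $0.4$ & $-0.6$ & $0.8$\\
$i=1$ & $0.4$ & $-1.6$ & $-1.2$ & $-0.6$\\
$i=2$ & $-0.6$ & $-1.2$ & $-1.6$ & $0.4$\\
$i=3$ & $0.8$ & $-0.6$ & $0.4$ & $1.4$
\end{tabular}
\end{table}

The best single meetings earn $1.4$. One lowers $36$ to $10$, and the other raises $34$ to $60$. Algorithm~\ref{block} selects both. They share the comparison of $34$ with $36$, so the profit is $1.4+1.4-1=1.8$. Their ranges $[10,36]$ and $[34,60]$ overlap. This is unavoidable: every useful range contains $[34,36]$, so disjoint ranges earn at most $1.4$.

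\subsection{Preliminaries}

\begin{definition}[Blocks]
A \emph{block} is a pair $(i,j)$ with $0\le i\le n$ and $0\le j\le m$. Define
\begin{align*}
G(i,j)&:=|\{(r,s):r>i,\ s\le j,\ a_r<c_s\}|,\\
K_{ij}(t)&:=\alpha\sum_{r>i}(t-a_r)^++\beta\sum_{s\le j}(c_s-t)^+,\qquad K(i,j):=\min_tK_{ij}(t).
\end{align*}
The block is \emph{proper} if $i<n$, $j>0$ and $a_{i+1}<c_j$. Otherwise $G(i,j)=K(i,j)=0$.
\end{definition}

Table~\ref{table} shows $G-K$.

\begin{definition}[Chains]
A \emph{step} is a triple $(i,j,i')$ with $0\le i<i'\le n$ and $0\le j\le m$. Its value is $G(i,j)-G(i',j)-K(i,j)$. A \emph{chain} is a sequence of steps, the first starting at $i=0$, and each of the others starting where the previous one ended. $E(i')$ is the largest total value of a chain that ends at $i'$, with $E(0)=0$.
\end{definition}

Steps with $j=0$ have value $0$, so $E$ is non-decreasing.

\begin{definition}[Merged list]
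List all $N$ entries by increasing score, with complement entries first among ties. Let $\pi(i)$ be the position of $a_{i+1}$, with $\pi(n):=N+1$, and let $\rho(j)$ be the position of $c_j$. Give weight $\alpha$ to each supported entry and $\beta$ to each complement entry. $\SUM(w)$ is the weighted sum of the scores in the initial part of the list of total weight $w$, its last entry being taken fractionally.
\end{definition}

A block with $j>0$ is proper exactly when $\pi(i)<\rho(j)$.

\subsection{Algorithms}

Both algorithms solve the exact version of Problem~\ref{priced}. A maximum over an empty set is $-\infty$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Set $E(0)\leftarrow0$, and $D(j)\leftarrow-\infty$ for $0\le j\le m$.
\item For $i=0,\dots,n-1$:
\begin{enumerate}
\item For every $j$, set $D(j)\leftarrow\max\{D(j),\,E(i)+G(i,j)-K(i,j)\}$.
\item Set $E(i+1)\leftarrow\max_j\{D(j)-G(i+1,j)\}$.
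\end{enumerate}
\item Trace back a chain of value $E(n)$.
\item For each of its steps $(i,j,i')$, take a minimizer $t$ of $K_{ij}$. Raise to $t$ the supported entries $i<r\le i'$ that are below $t$. Lower to $t$ the complement entries $s\le j$ that are still above $t$.
\end{enumerate}
\caption{Block Algorithm}\label{block}
\end{algorithm}

\begin{algorithm}[ht]
Set $e[x]\leftarrow0$ for $0\le x\le N+1$, process the interval $\{1,\dots,N+1\}$, and output $e[N+1]$. An interval $I$ is processed as follows.
\begin{enumerate}
\item If $I=\{x\}$, set $e[x]\leftarrow\max\{e[x],e[x-1]\}$ and return.
\item Split $I$ into a lower half $I_1$ and an upper half $I_2$. Process $I_1$.
\item Let $J$ index the first $\lceil(1+1/\kappa)|I|\rceil$ complement entries positioned after $I_1$, or all of them if there are fewer. For $j\in J$ compute
\[
D_I(j):=\max_{i:\ \pi(i)\in I_1}\{e[\pi(i)]+G(i,j)-K(i,j)\}.
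\]
\item For every $\rho(j)\in I_2$, set $e[\rho(j)]\leftarrow\max\{e[\rho(j)],D_I(j)\}$.
\item For every $\pi(i')\in I_2$, set $e[\pi(i')]\leftarrow\max\{e[\pi(i')],\ \max_{j\in J}[D_I(j)-G(i',j)]\}$.
\item Process $I_2$.
\end{enumerate}
\caption{Convolution Algorithm}\label{fast}
\end{algorithm}

\section{Analysis and Proof of Method}\label{analysis}

\subsection{Meeting Scores}

Let $\mu$ be the distribution of the supported scores divided by $\beta$, and $\nu$ that of the complement scores divided by $\alpha$. In the exact version, use the counting measures in place of the distributions. We refer to $\mu$ and $\nu$ as \emph{mass}. The profit divided by $\alpha\beta$ is then the $\mu\times\nu$ mass of the reversed pairs, less the total of mass times distance moved.

A \emph{meeting score} of a campaign is a score to which a positive mass of entries is moved from other scores.

\begin{theorem}\label{structure}
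In both versions, Problem~\ref{priced} has a frugal solution. In every frugal solution:
\begin{enumerate}
\item Every entry that is moved ends at a meeting score.
\item The supported entries that end at a meeting score $t$ are those whose scores lie in an interval with upper endpoint $t$. The complement entries that end at $t$ are those whose scores lie in an interval with lower endpoint $t$.
\item The union of these two intervals, the \emph{range} of $t$, contains no other meeting score. Hence no score lies in more than two ranges.
\end{enumerate}
\end{theorem}

\begin{proof}
Campaigns of non-negative profit have bounded cost. The campaigns within a given cost form a compact set, in $\mathbb R^N$ in the exact version and under weak convergence in the statistical one. The gain is upper semicontinuous, because $\{A\ge C\}$ is closed, and the cost is lower semicontinuous. So the solutions form a non-empty compact set, on which the cost attains its minimum.

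Fix a frugal solution, and define
\[
\phi(y):=\nu\{C\le y\}-y,\qquad \chi(y):=\mu\{A\ge y\}+y .
\]
With the other side held fixed, a supported entry at $x$ should maximize $\phi$ on $[x,\infty)$, and a complement entry at $x$ should maximize $\chi$ on $(-\infty,x]$. Both functions are upper semicontinuous. So these maxima are attained, and the sets
\[
S:=\{y:\phi(y)\ge\phi(y')\text{ for all }y'>y\},\qquad T:=\{y:\chi(y)\ge\chi(y')\text{ for all }y'<y\}
\]
are closed. The least maximizer of $\phi$ on $[x,\infty)$ lies in $S$, and any earlier point of $S\cap[x,\infty)$ would also be a maximizer. So this least maximizer, and likewise the greatest maximizer of $\chi$ on $(-\infty,x]$, are
\[
R(x):=\min\big(S\cap[x,\infty)\big),\qquad L(x):=\max\big(T\cap(-\infty,x]\big).
\]
By optimality every entry ends at one of its maximizers, and by frugality at the nearest one. Thus $A=R(a)$ and $C=L(c)$.

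Suppose that $R(x)=t>x$. For every $y\in[x,t)$ we have $\phi(y)<\phi(t)$, and therefore
\begin{equation}\label{near}
\nu\{y<C\le t\}>0 .
\end{equation}
So $T$ meets every interval $(y,t]$, and $t\in T$. By reflection, $L(x)<x$ implies $L(x)\in S$. Hence every meeting score lies in $S\cap T$.

The sets $R^{-1}(t)$ are disjoint intervals, so only countably many contain more than one point. The same holds for $L$, and this proves item 1. The intervals of item 2 are $R^{-1}(t)$ and $L^{-1}(t)$. Another meeting score is fixed by both $R$ and $L$, so it lies in neither. Finally, if a score lay in three ranges, two of the meeting scores would be on the same side of it, and the range of the farther would contain the nearer.\qed
\end{proof}

\subsection{Analysis of the Block Algorithm}

\begin{proposition}\label{formulas}
For every proper block,
\begin{align}
G(i,j)&=\sum_{r\le i}|\{s:c_s\le a_r\}|+\sum_{s\le j}|\{r:a_r<c_s\}|-ij,\label{G}\\
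K(i,j)&=\alpha\sum_{r\le i}a_r+\beta\sum_{s\le j}c_s-\SUM(\alpha i+\beta j).\label{K}
\end{align}
The last score used in $\SUM(\alpha i+\beta j)$ minimizes $K_{ij}$.
\end{proposition}

\begin{proof}
The second sum in \eqref{G} exceeds $G(i,j)$ by the number of pairs $r\le i$, $s\le j$ with $a_r<c_s$. The first sum counts the other pairs with $r\le i$ and $s\le j$, because $c_s\le a_r<c_j$ forces $s<j$. Together there are $ij$ such pairs.

Put $w:=\alpha i+\beta j$ and $\Lambda(t):=\alpha\sum_r(t-a_r)^++\beta\sum_s(t-c_s)^+$. From $z^+=(-z)^++z$ we get
\[
K_{ij}(t)+\alpha\sum_{r\le i}(a_r-t)^++\beta\sum_{s>j}(t-c_s)^+=\alpha\sum_{r\le i}a_r+\beta\sum_{s\le j}c_s-[wt-\Lambda(t)].
\]
$K_{ij}$ has a minimizer in $[a_{i+1},c_j]$, where the two non-negative extra sums on the left vanish. So the minimum of the left side is $K(i,j)$, and each of its minimizers minimizes $K_{ij}$. The function $wt-\Lambda(t)$ is concave, with slope $w$ less the weight below $t$. It is therefore maximal at the last score used in $\SUM(w)$, where it equals $\SUM(w)$.\qed
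\end{proof}

The next theorem also limits the overlap between successive meetings, which we need for Algorithm~\ref{fast}. Call a step $(i,j,i')$ \emph{short} if at most $(i'-i)/\kappa$ indices $s\le j$ have $\rho(s)>\pi(i')$.

\begin{theorem}\label{correct}
In the exact version, the optimal profit is $E(n)$, and some chain of short steps attains it. Algorithm~\ref{block} solves Problem~\ref{priced} in $O(nm)$ arithmetic operations, after reflection if $n>m$.
\end{theorem}

\begin{proof}
Apply item 4 of Algorithm~\ref{block} to any chain. A step $(i,j,i')$ is charged at most $K(i,j)$. It reverses the $G(i,j)-G(i',j)$ lost pairs with $i<r\le i'$ and $s\le j$, and different steps concern different $r$. So the profit is at least the value of the chain.

Conversely, take a frugal solution with meeting scores $t_1<\dots<t_k$. By \eqref{near} and its reflection, entries of both sides end at each $t_l$. Put
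\[
i_l:=|\{r:A_r<t_l\}|,\qquad j_l:=|\{s:C_s\le t_l\}|,\qquad i_{k+1}:=n .
\]
Then $i_1<\dots<i_{k+1}$. The steps $(i_l,j_l,i_{l+1})$, preceded by $(0,0,i_1)$ if $i_1>0$, form a chain. The maps $R$ and $L$ are monotone and fix $t_l$. So the entries moved to $t_l$ are the $r>i_l$ with $a_r<t_l$ and the $s\le j_l$ with $c_s>t_l$, and the charge for them is $K_{i_lj_l}(t_l)\ge K(i_l,j_l)$.

If a pair $(r,s)$ is reversed, one of its entries was moved, so $[C_s,A_r]$ contains a meeting score. Let $t_l$ be the largest one in it. Then $i_l<r\le i_{l+1}$ and $s\le j_l$, so step $l$ counts this pair. Hence the value of the chain is at least the optimal profit. By the first paragraph they are equal, and so each $t_l$ minimizes $K_{i_lj_l}$.

The right derivative of $K_{i_lj_l}$ at $t_l$ is therefore non-negative:
\[
\beta\,|\{s\le j_l:c_s>t_l\}|\le\alpha\,|\{r>i_l:a_r\le t_l\}| .
\]
Every $r$ with $a_r\le t_l$ has $A_r\le t_l$, and so $r\le i_{l+1}$. Thus the right side is at most $\alpha(i_{l+1}-i_l)$, and every entry positioned after $\pi(i_{l+1})$ has a score above $t_l$. The step is short.

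Algorithm~\ref{block} evaluates $E$ according to its definition. By Proposition~\ref{formulas}, one pass over the merged list gives $G(i,j)$ and $K(i,j)$ for a fixed $i$ and all $j$. The total time is $O(nN)$, which is $O(nm)$ when $n\le m$.\qed
\end{proof}

\subsection{Running Time}

The $(\max,+)$-convolution of sequences $x$ and $y$ is the sequence $z_k=\max_{i+j=k}(x_i+y_j)$. A sequence $b_0=0,b_1,\dots,b_n$ is \emph{superadditive} if $b_i+b_j\le b_{i+j}$ whenever $i+j\le n$. We write $\tilde O$ for bounds that omit factors polylogarithmic in the length and in the size of the numbers. Cygan et al.\ \cite[Theorems 6 and 7 of the arXiv version]{CMWW} show that an $\tilde O(n^\gamma)$ test of superadditivity for integer sequences gives an $\tilde O(n^{1+\gamma/2})$ algorithm for their convolution.

\begin{theorem}\label{time}
Let $\gamma\ge1$, and consider the exact version of Problem~\ref{priced}.
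\begin{enumerate}
\item Fix a rational $\kappa$. If $(\max,+)$-convolution of length $N$ takes time $\tilde O(N^\gamma)$, then so does the problem, for integer scores and rational $\alpha$.
\item Testing superadditivity of $b_0,\dots,b_n$ reduces in linear time to deciding whether positive profit is possible, with $\kappa=1$ and $m=n$. So an $\tilde O(N^\gamma)$ algorithm for the problem gives an $\tilde O(N^{1+\gamma/2})$ algorithm for $(\max,+)$-convolution.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We first show that Algorithm~\ref{fast} outputs $E(n)$. Let $\iota(x)$ be the number of supported entries positioned before $x$, so that $\iota(\pi(i))=i$. Every update preserves $e[x]\le E(\iota(x))$. For item 1 this is the monotonicity of $E$. Item 5 appends a step $(i,j,i')$ to a chain. Item 4 appends the step with $i'=\iota(\rho(j))$, for which $G(i',j)=0$.

For the other inequality, follow an optimal chain of short steps. We claim that the final array satisfies, for each step $(i,j,i')$,
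\[
e[\pi(i')]\ge e[\pi(i)]+G(i,j)-G(i',j)-K(i,j).
\]
Note that $e[x]$ is final once $\{x\}$ has been processed, and that the final array is non-decreasing. This settles the case of an improper block $(i,j)$. If $\pi(i)<\rho(j)<\pi(i')$, use item 4 at the interval whose halves separate $\pi(i)$ from $\rho(j)$, and then monotonicity. If $\rho(j)>\pi(i')$, consider the interval $I$ whose halves separate $\pi(i)$ from $\pi(i')$. The step is short, so at most $|I|+|I|/\kappa$ entries $s\le j$ are positioned after $I_1$. Hence $j\in J$, and item 5 proves the claim. Summing along the chain gives $e[N+1]\ge E(n)$.

Write $\kappa=k_2/k_1$ with positive integers $k_1,k_2$. We have
\[
-ij=\frac{k_1^2i^2+k_2^2j^2-(k_1i+k_2j)^2}{2k_1k_2},\qquad \alpha i+\beta j=\frac{\alpha}{k_1}(k_1i+k_2j).
\]
By Proposition~\ref{formulas}, proper blocks therefore satisfy
\[
G(i,j)-K(i,j)=Z_1(i)+Z_2(j)+Z_3(k_1i+k_2j),
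\]
for three tables that can be prepared in $O(N)$ time and scaled to integers. In item 3 all blocks are proper, and $i$ and $j$ range over intervals of length $O(|I|)$. So item 3 is one convolution of length $O(|I|)$: we convolve a segment of $Z_3$ with the sequence that has $e[\pi(i)]+Z_1(i)$ at index $-k_1i$ and a large negative number elsewhere.

In item 5, $G(i',j)-G(i'+1,j)$ is non-decreasing in $j$. So the matrix $D_I(j)-G(i',j)$ is totally monotone, and its row maxima take $O(|I|)$ evaluations \cite{SMAWK}, each in constant time by \eqref{G}. Summing over the $O(\log N)$ levels of the recursion gives $\tilde O(N^\gamma)$.

To recover a chain, record the $I$ and $j$ of each successful update, and find $i$ by scanning $I_1$. The trace crosses the midpoint of each interval at most once, so this takes $O(N\log N)$ time. The campaign is then obtained from suffix minima of the meeting scores.

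(2) Let $\alpha=\beta=1$, $b^*:=3\max_d|b_d|$ and $\epsilon:=1/(4b^*+1)$. For $1\le d\le n$, put
\[
a_{n+1-d}:=\tfrac12-d+\epsilon(b_d-b_{d-1}),\qquad c_d:=d-\tfrac12+\epsilon(b_d-b_{d-1}),
\]
and then add $\epsilon b^*$ to $c_1$. Each perturbation is smaller than $1/2$, so both lists are sorted and $a_n<c_1$. The $d$ highest supported scores sum to $-d^2/2+\epsilon b_d$. For $j\ge1$, the $j$ lowest complement scores sum to $j^2/2+\epsilon(b_j+b^*)$. For $d,j\ge1$ we have $G(n-d,j)=dj$, and \eqref{K} gives
\[
G(n-d,j)-K(n-d,j)=
\begin{cases}
\epsilon\,(b_d+b_{j-d}-b_j)&\text{if }j>d,\\
\epsilon\,(b_d-b_{d-j}-b_j-b^*)\le0&\text{if }j\le d.
\end{cases}
\]
By Theorem~\ref{correct}, positive profit is possible exactly when some block has $G>K$. This happens exactly when $b$ is not superadditive. Multiplying the scores by $2/\epsilon$, and the prices by $\epsilon/2$, makes the scores integers.\qed
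\end{proof}

Chen et al.\ \cite{CLMZ} report an algorithm of Zhou that convolves sequences of $N$ polynomially bounded integers in time $O(N^{1.961})$. With that algorithm, item 1 gives time $\tilde O(N^{1.961})$ when the scores, and the numerator and denominator of $\alpha$, are polynomially bounded. Here convolutions shorter than $\sqrt N$ should be computed naively, in total time $O(N^{3/2})$.

\subsection{Hard Budgets}

In the exact version, a given budget need not be the cost of a solution of Problem~\ref{priced} at any price. Budgets therefore need their own treatment.

\begin{theorem}\label{budgets}
In the exact version, Problem~\ref{joint} can be solved in $O(n^2m^2N)$ arithmetic operations. Computing $V(p,q)$ is NP-hard, for rational scores written in binary.
\end{theorem}

\begin{proof}
Suppose that a campaign uses a new score $t$ that is not an original score of any entry. Slide all entries at $t$ together, in a direction that does not increase the cost, until they reach an original score or another new score. One is reached, since sliding up is chosen only if the group has a complement entry, and sliding down only if it has a supported entry. No won comparison is lost. So we may assume that all new scores are original scores. We may also reassign the new scores of each side in sorted order.

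Now sweep the original scores upward. A state $(i,j,x,w)$ records that $i$ supported and $j$ complement entries have been placed, that the current score is $x$, and that $w$ wins have been counted. There are three moves:
\begin{itemize}
\item Advance $x$ to the next original score, at no cost.
\item If $x\ge a_{i+1}$, place that entry at $x$, pay $x-a_{i+1}$, and add $j$ to $w$.
\item If $x\le c_{j+1}$, place that entry at $x$, and pay $\kappa(c_{j+1}-x)$.
\end{itemize}
A path never overcounts its wins, and counts them exactly if complement entries are placed first at each score. So cheapest paths in this acyclic graph, which has $O(n^2m^2N)$ states, give the largest number of wins within the budget.

For hardness, we are given positive integers $b_1,\dots,b_k,b$ and $d$, and ask whether some $d$ of the $b_l$ sum to $b$. This is NP-hard, since it includes partition into two halves of equal cardinality \cite{GJ}. Let $M:=1+b+\sum_lb_l$ and $w_l:=1+b_l/M\in(1,2)$. Set $p:=d+b/M$ and $q:=3d-p$. Group $l$ has supported scores $o_l-w_l$ and $o_l$, and complement scores $o_l$ and $o_l+3-w_l$, where $o_l:=(3d+5)l$. The gaps between groups exceed $p+q$, so only pairs within a group can be reversed.

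A group has three lost pairs. Two are disjoint, and need movements of $w_l>1$ and $3-w_l>1$. The third consists of the two outer entries, and needs a movement of $3$. So a gain of $1$ needs a movement above $1$, and a gain of $2$ or $3$ needs at least $3$. The gain of a group is thus at most its movement, with equality only if both are $0$ or both are $3$. In the latter case the outer pair uses all the movement, so the inner entries stay at $o_l$. The group then uses exactly $w_l$ of reinforcement and $3-w_l$ of sabotage, and this does gain $3$. Hence $V(p,q)\ge3d$ exactly when some $d$ of the $w_l$ sum to $p$.\qed
\end{proof}

\subsection{The Value of Combining the Tools}

\begin{theorem}\label{value}
\begin{enumerate}
\item In both versions, the optimal gain in Problem~\ref{joint} is at most $V(B,0)+V(0,B/\kappa)$. It is therefore at most twice the gain of the better tool alone.
\item In the statistical version, $\sqrt{V(p,q)}\le\sqrt{V(p,0)}+\sqrt{V(0,q)}$.
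\end{enumerate}
For every $\kappa$ there are distributions that attain the factor $2$ for all small $B$, and equality in item 2 for all small $p$ and $q$.
\end{theorem}

\begin{proof}
Take a campaign and $0<\theta<1$. Stretch its two parts into the one-sided campaigns
\[
A':=a+\frac{A-a}{\theta},\qquad C':=c-\frac{c-C}{1-\theta}.
\]
A pair reversed by the original campaign satisfies
\[
0<c-a\le(A-a)+(c-C)=\theta(A'-a)+(1-\theta)(c-C').
\]
So $A'\ge c$ or $C'\le a$, and one of the stretched campaigns reverses the pair alone. Thus
\begin{equation}\label{stretch}
V(p,q)\le V\Big(\frac p\theta,0\Big)+V\Big(0,\frac q{1-\theta}\Big).
\end{equation}
For item 1, take $\theta=p/B$. The cases $p=0$ and $q=0$ are immediate.

In the statistical version, a one-sided campaign can be applied to a random fraction of the entries, which scales its gain and cost alike. So \eqref{stretch} gives $V(p,q)\le V(p,0)/\theta+V(0,q)/(1-\theta)$. The infimum over $\theta$ is $(\sqrt{V(p,0)}+\sqrt{V(0,q)})^2$.

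For tightness, let $\bm a$ be uniform on $[0,1/\kappa]$ and $\bm c$ uniform on $[0,1]$. The density bounds give $V(p,0)\le p$ and $V(0,q)\le\kappa q$. For $x+y\le\min(1,1/\kappa)$, the meeting $(0,x,x+y)$ uses $p=\kappa x^2/2$ and $q=y^2/2$. Its gain is $\kappa(x+y)^2/2=(\sqrt p+\sqrt{\kappa q})^2$. When $x=y$, this is twice its cost.\qed
\end{proof}

The factor $2$ cannot be improved for finite lists either. Let $\kappa=1$, and let both sides have scores $-k,\dots,k$. Each tool alone gains at most what it spends, while meeting at $0$ costs $k(k+1)$ and gains $k(2k+1)$. Item 2 does need divisible populations: it fails for one supported entry at $0$ and one complement entry at $1$, with $p=q=1/2$.

\subsection{Continuous Distributions}

From here on we consider the statistical version, with $F_{\bm a}$ and $F_{\bm c}$ continuous. We write $\mu(x,y)$ for the mass of the interval $(x,y)$, which is $0$ if $y\le x$. Let $\psi(x):=H(x)/\alpha-x$, so that for $x\le y$
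\[
\psi(y)-\psi(x)=\mu(x,y)+\nu(x,y)-(y-x).
\]
Reflection replaces $\psi(x)$ by a constant minus $\psi(-x)$.

Fix a frugal solution, with the notation of Theorem~\ref{structure}. For a meeting score $t$, let $u:=\inf R^{-1}(t)$ and $v:=\sup L^{-1}(t)$. These are finite, because $R$ and $L$ move no score farther than the total mass of the other side. Since $S$ and $T$ are closed, $u\in S$ and $v\in T$.

\begin{proposition}\label{local}
Every meeting score satisfies $\mu(u,t)=\nu(t,v)>0$, and
\begin{equation}\label{ends}
\psi(v)-\psi(t)=\mu\{x<v:R(x)\ge v\},\qquad \psi(t)-\psi(u)=\nu\{x>u:L(x)\le u\}.
\end{equation}
In particular, $u<t<v$ and $\psi(u)\le\psi(t)\le\psi(v)$.
\end{proposition}

\begin{proof}
Raise to $t+\delta$ every supported entry that ends in $[t,t+\delta)$. Give every complement entry that ends at $t$ the score $\min(c,t+\delta)$. No won comparison is lost, and the movement grows by at most $\delta[\mu(u,t+\delta)-\nu(t+\delta,v)]$. By optimality this is non-negative, and $\delta\to0$ gives $\mu(u,t)\ge\nu(t,v)$. Reflection gives equality. The common value is positive because $t$ is a meeting score.

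For $x\in(t,v)$ we have $\chi(x)<\chi(t)$. As $\chi$ is left-continuous, $\chi(v)\le\chi(t)$, and $v\in T$ gives the opposite inequality. Hence
\begin{equation}\label{arm}
v-t=\mu\{x:t\le R(x)<v\}=\mu(u,v)-\mu\{x<v:R(x)\ge v\}.
\end{equation}
Substituting $\mu(u,v)=\nu(t,v)+\mu(t,v)$ gives the first identity in \eqref{ends}. The second is its reflection.\qed
\end{proof}

The main step is to show that two meetings should be merged unless $\psi$ turns at least twice between them.

\begin{proposition}\label{merge}
If $t<t'$ are meeting scores, there is no $x_0\in[t,t']$ such that $\psi$ is strictly monotone on both $[t,x_0]$ and $[x_0,t']$.
\end{proposition}

\begin{proof}
Suppose there is one. Reflecting, or moving $x_0$ to an endpoint, we may assume that $\psi$ decreases on $[t,x_0]$ and increases on $[x_0,t']$. Let $u',v'$ be the ends of the range of $t'$. Then $t\le u'$ and $v\le t'$. Since $\psi(v)\ge\psi(t)$, we have $v>x_0$.

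\emph{We may assume that the ranges overlap.} If $u'\ge v$, then $\psi(u')<\psi(t')$. By \eqref{ends}, a positive mass above $u'$ is then lowered to $L(u')\in[t,u']$. So $L(u')$ is a meeting score whose range extends beyond $u'$, and we take it in place of $t$. Thus we may assume that $t\le u'<v\le t'$. The shape of $\psi$, with $\psi(v)\ge\psi(t)$, gives
\begin{equation}\label{shape}
\psi\le\psi(v)\ \text{ on }[t,v],\qquad \psi\ge\psi(v)\ \text{ on }[v,t'].
\end{equation}
Put
\[
X:=v-t,\quad Y:=t'-u',\quad M:=\min(X,Y),\quad \delta:=\psi(v)-\psi(t),\quad \delta':=\psi(t')-\psi(v).
\]
Both $\delta$ and $\delta'$ are non-negative. By \eqref{ends}, $\psi(v)-\psi(t)=\mu(u',v)$ and $\psi(t')-\psi(u')=\nu(u',v)$. Adding these, and subtracting $\psi(v)-\psi(u')$, gives
\[
\delta+\delta'=v-u'\in(0,M].
\]
By \eqref{arm} and its reflection, $\mu(u,u')=X$ and $\nu(v,v')=Y$.

\emph{The gain from merging.} By Proposition~\ref{local}, $\mu(u,t)\le\nu(t,v')$ and $\mu(u,t')\ge\nu(t',v')$. So there is $t^*\in[t,t']$ with $\mu(u,t^*)=\nu(t^*,v')$. Give each supported score $x\in(u,t']$ the new score $\max(x,t^*)$, and each complement score $y\in[t,v')$ the new score $\min(y,t^*)$. Leave the rest of the campaign as it was.

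Now every supported score above $u$ beats every complement score below $v'$. Every comparison that was won before and involves an altered entry is of this kind, so none is lost. The pairs in $(u,u')\times(v,v')$ are new wins, since for them $R(x)\le u'<v\le L(y)$. So the mass of reversed pairs grows by at least $XY$.

\emph{The cost of merging.} The total movement is the integral, over $x$, of the mass moved across $x$. This mass is unchanged outside $[t,t']$. Inside, it grows by at most
\[
\Delta(x):=\min\{\mu(u,x),\nu(x,v')\}-\nu(x,v)-\mu(u',x).
\]
We have $\Delta(x)\le\mu(u,x)-\mu(u',x)\le X$, and likewise $\Delta(x)\le Y$. Moreover, by Proposition~\ref{local} and \eqref{shape},
\begin{align*}
\Delta(x)&\le\mu(u,x)-\nu(x,v)=\mu(t,x)+\nu(t,x)\le x-t+\delta&&\text{on }[t,u'],\\
\Delta(x)&\le\nu(x,v')-\mu(u',x)=\mu(x,t')+\nu(x,t')\le t'-x+\delta'&&\text{on }[v,t'].
\end{align*}
Therefore
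\begin{equation}\label{three}
\int_t^{t'}\Delta(x)\,dx<\int_t^{u'}\min(M,x-t+\delta)\,dx+(\delta+\delta')M+\int_v^{t'}\min(M,t'-x+\delta')\,dx .
\end{equation}
To see that the inequality is strict, note that $\Delta$ is continuous and vanishes at $t$ and $t'$. The bound being integrated is at least $\delta$ near $t$ and at least $\delta'$ near $t'$, and one of these is positive.

Let $\Gamma(z):=\int_0^z\min(M,y)\,dy$. The first integral on the right of \eqref{three} equals $\Gamma(X-\delta')-\delta^2/2$. Since $\min(M,X-z)\ge M-z$ for $z\ge0$, this is at most
\[
\Gamma(X)-\delta'M+\delta'^2/2-\delta^2/2 .
\]
In the same way, the last integral is at most $\Gamma(Y)-\delta M+\delta^2/2-\delta'^2/2$. So the right side of \eqref{three} is at most
\[
\Gamma(X)+\Gamma(Y)=M(X+Y-M)=XY .
\]
Merging strictly increases the profit, a contradiction.\qed
\end{proof}

\begin{theorem}\label{modes}
Let $F_{\bm a}$ and $F_{\bm c}$ be continuous. Suppose that $H(x)-\alpha x$ has finitely many strictly monotone pieces covering the line, and that $k$ of its maximal pieces are increasing. Then every frugal solution of Problem~\ref{priced} has at most $k$ meeting scores.
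\end{theorem}

\begin{proof}
$H$ is bounded, so the unbounded pieces are decreasing, and $\psi$ has $2k$ turning points. By Proposition~\ref{local}, every meeting score has a turning point strictly on each side of it. By Proposition~\ref{merge}, at least two turning points lie strictly between any two meeting scores. So $l\ge1$ meeting scores require at least $2(l-1)+2=2l$ turning points.\qed
\end{proof}

\subsection{Unimodal Distributions}

Assume that $\bm a$ and $\bm c$ have densities that are positive on the same open interval $\Omega$ and zero elsewhere. Assume also that the pooled density $h:=f_{\bm c}+f_{\bm a}/\kappa$ is continuous and \emph{strictly unimodal} on $\Omega$. By this we mean strictly increasing and then strictly decreasing, where either part may be absent. Examples are a common normal or log-normal distribution, and any two exponential distributions.

\begin{theorem}\label{secant}
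Under these assumptions:
\begin{enumerate}
\item For $0<\alpha<\sup h$, exactly one triple $u<t<v$ satisfies \eqref{line} and \eqref{balance}. The meeting $(u,t,v)$ is the unique solution of Problem~\ref{priced}.
\item For every budget $B>0$, either some meeting $(-\infty,t,\infty)$, which wins all comparisons, is affordable, or a meeting from item 1 costs exactly $B$ and is the unique solution of Problem~\ref{joint}.
\end{enumerate}
\end{theorem}

Here $H$ is defined on the whole line, and $u$ and $v$ may lie outside $\Omega$.

\begin{proof}
The set $\{h>\alpha\}$ is a bounded interval $(x_1,x_2)\subseteq\Omega$. The function $\psi$ increases strictly on it and decreases strictly on either side. So \eqref{line} forces $t\in(x_1,x_2)$, and each such $t$ determines $u<x_1$ and $v>x_2$. Both are continuous and decreasing in $t$. Hence $\mu(u,t)-\nu(t,v)$ is continuous and strictly increasing in $t$. It is negative as $t\to x_1$, when $u\to x_1$, and positive as $t\to x_2$, when $v\to x_2$. Its unique zero is the unique solution of \eqref{balance}.

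Positive profit is possible. Choose $y<z<y'$ in $(x_1,x_2)$ with $\mu(y,z)=\nu(z,y')=:P$. The meeting $(y,z,y')$ reverses pairs of mass
\[
P^2+\int_y^z\nu(x,z)\,d\mu(x)+\int_z^{y'}\mu(z,x)\,d\nu(x).
\]
Since $\int_y^z\mu(x,z)\,d\mu(x)=\int_z^{y'}\nu(z,x)\,d\nu(x)=P^2/2$, its profit divided by $\alpha\beta$ is
\[
\int_y^z[\psi(z)-\psi(x)]\,d\mu(x)+\int_z^{y'}[\psi(x)-\psi(z)]\,d\nu(x)>0 .
\]

By Theorem~\ref{modes}, a frugal solution therefore has exactly one meeting score. The right sides of \eqref{ends} vanish, since otherwise there would be a second one. So Proposition~\ref{local} gives \eqref{line} and \eqref{balance}, and the frugal solution is the stated meeting.

Let $B(\alpha)$ be its cost. The points $u$ and $v$ determined by \eqref{line} are unique sign changes, so they depend continuously on $(\alpha,t)$. The zero of the strictly increasing function above is therefore continuous in $\alpha$, and so is $B(\alpha)$. Adding the optimality inequalities at two prices $\alpha'<\alpha$ shows that every solution at $\alpha$ costs at most $B(\alpha')$. Letting $\alpha'\to\alpha$, we see that every solution is frugal. This proves item 1.

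Next, $B(\alpha)\to0$ as $\alpha\to\sup h$. If $\sup h=\infty$, this follows from $B(\alpha)\le1/\alpha$. Otherwise, the average of $h$ over $[u,v]$ is $\alpha$, so strict unimodality forces $v-u\to0$. Hence each positive $B<\sup_\alpha B(\alpha)$ equals some $B(\alpha)$. Any solution of Problem~\ref{joint} for that budget also solves Problem~\ref{priced} at $\alpha$, so it is the meeting of item 1.

Finally, let $B\ge\sup_\alpha B(\alpha)$. The meetings $(-z,0,z)$ have finite cost, and gains that tend to $\Pr[\bm a<\bm c]$ as $z\to\infty$. So the gains of the meetings of item 1 also tend to $\Pr[\bm a<\bm c]$ as $\alpha\to0$. By the compactness argument of Theorem~\ref{structure}, some campaign within the budget has $\bm A\ge\bm C$ almost surely. By independence, $\bm A\ge t\ge\bm C$ for a constant $t$, and the meeting $(-\infty,t,\infty)$ costs no more.\qed
\end{proof}

\begin{example}
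Both sides have positive, continuous, strictly decreasing densities on $(0,\infty)$.

Solution: Here $x_1=0$, so $u<0$. All supported scores below $t$ are raised to $t$, as in the decreasing-density example of \cite{BT}. In addition, the lowest complement scores above $t$, of total probability $F_{\bm a}(t)/\kappa$, are lowered to $t$. The budget determines $t$.

For instance, let both sides be exponential with mean $1$, and let $\kappa=1$. The meeting with $t=\ln(4/3)$ and $v=\ln2$ raises the lowest quarter of the supported entries and lowers the second quarter of the complement. It costs $\ln(4/3)-\frac12\ln(3/2)\approx0.085$ and gains $0.125$. The same budget spent on reinforcement alone gains about $0.064$.
\end{example}

\begin{example}
Both sides are standard normal, and $\kappa=1$.

Solution: By uniqueness and reflection, $t=0$ and $u=-v$. For $B<\sqrt{2/\pi}$, the value of $v$ and the optimal gain are given by
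\[
B=\sqrt{2/\pi}\,\big(1-e^{-v^2/2}\big),\qquad g=\tfrac12\erf\big(v/\sqrt2\big)^2 .
\]
A budget of $\sqrt{2/\pi}$ wins every comparison.
\end{example}

\section{Discussion}\label{discussion}

\subsection{Conclusion}

When the complement can be lowered, the target scores of \cite{BT} become meeting scores, approached from both sides. At fixed prices the solution still equalizes ranges of scores, although neighbouring ranges may overlap. For continuous distributions, the role of the complement's c.d.f.\ passes to the pooled c.d.f. An operator who assesses promotion and sabotage separately, and takes the larger effect, may underestimate the effect of a budget by a factor of $2$, and never by more.

\subsection{Limits of the Results}

Theorems~\ref{structure} and~\ref{modes} concern prices. They apply to a joint budget when it is the cost of a frugal solution at some price. In the unimodal case this covers all budgets short of winning every comparison, but in general it does not. For other budgets in the exact version we have only the slower algorithm of Theorem~\ref{budgets}. The two reductions in Theorem~\ref{time} leave a gap between the exponents $\gamma$ and $1+\gamma/2$. Throughout, costs and utility are linear, and the owners of the complement do not respond.

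\end{document}
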